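# Sharp Excitation Thresholds for Weighted $L_1$ Sparse Identification under Self-Tuning Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how weak the excitation may be in the adaptively weighted $L_1$ algorithm of Zhao, Yin and Bai, which identifies the zero coefficients of a stochastic feedback system. First, their condition $\lambda_{\max}^2\log\lambda_{\max}=o(\lambda_{\min}^3)$ is relaxed to $\lambda_{\max}\log\lambda_{\max}=o(\lambda_{\min}^2)$, and an example shows that $o$ cannot be replaced by $O$. Second, for scalar minimum phase ARX plants under least squares self-tuning control with dither variance of order $k^{-\varepsilon}$, the algorithm is shown to be consistent for all $\varepsilon<1/2$. The range known before shrinks to zero as the model order grows. Third, the exact critical exponent, in the worst case over noises and bounded references, is found for almost every such plant with any prescribed nonempty set of zero coefficients. It is $1/2$ for finite impulse responses with a gap and $2/3$ otherwise. From that exponent on, under Gaussian noise and a suitable reference, no choice of the regularization parameter is consistent. The thresholds are also obtained for every power of the weights. They are limits of the weighted $L_1$ step: on the same data, thresholded least squares is consistent for all $\varepsilon<1$.

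## I. Introduction

Knowing which coefficients of a dynamic model vanish leads to simpler predictors and controllers. In closed loop this knowledge has a price. A good controller makes the regressors nearly collinear, and the dither that removes the collinearity degrades tracking. It therefore matters how little excitation a sparse identification method needs.

For well conditioned data, variable selection by the LASSO is governed by the irrepresentable condition [1], [2], which the adaptive weights of Zou [3] remove. Zhao, Yin and Bai [4] carried adaptive weighting over to feedback systems. They proved that the zero set is found after finitely many observations, almost surely, without persistent excitation. A distributed version is given in [5]. Wang and Zhu [6] later showed that thresholding the least squares (LS) estimate succeeds under the weaker Lai–Wei condition [7]. Their result concerns a different estimator and does not decide how much excitation the weighted $L_1$ method needs.

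The closed-loop application in [4] is the self-tuning regulator with the diminishing excitation of Guo and Chen [8]. For an ARX plant of orders $p,q$ and dither variance of order $k^{-\varepsilon}$, Proposition 4 of [4] requires
$$\varepsilon<\frac1{4(\max\{p,q\}+p)}.$$
The dither adds a tracking cost of order $N^{1-\varepsilon}$ over $N$ steps. The guarantee thus needs an almost linear cost for long models, where sparsity is most useful. We know of no earlier result showing which part of this restriction is necessary.

The contributions are as follows. First, we weaken the general excitation condition of [4] and show that the new condition is sharp, including its logarithm. Second, we prove consistency under self-tuning control for all $\varepsilon<1/2$, for every minimum phase plant and every bounded deterministic reference. Third, we find the exact exponent for generic plants of each zero pattern.

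- If the plant is a finite impulse response with a gap, the exponent is $1/2$. A chirp reference makes the missing lag a combination of the active lags with diverging coefficients.
- For almost every plant of any other pattern with a zero coefficient, the exponent is $2/3$. Failure then occurs already for the zero reference.

Both lower bounds use Gaussian noise and hold for all values of the regularization parameter at once. Below either exponent, the single choice $\lambda_N=N^{1/3}$ works.

Section II states the algorithm, and Section III treats general regressors. Section IV proves the thresholds under self-tuning control. Section V gives two examples, and Section VI concludes.

*Notation.* The Euclidean and operator norms are $\|\cdot\|$, and $\operatorname{sgn}0=0$. Asymptotic relations hold almost surely (a.s.). The constants $c,C>0$ may depend on the sample path and change between lines. A bound $N^{o(1)}$ means $O(N^\eta)$ for every $\eta>0$.

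Sequences vanish for $k\le0$, and $z$ is the backward shift. We write $\langle a,b\rangle=\sum_{k=1}^Na_kb_k$ and $|a|_N^2=\langle a,a\rangle$. A *stable filter* is a power series $f=\sum_{l\ge0}f_lz^l$ with radius of convergence greater than one. It satisfies $|fa|_N\le(\sum_l|f_l|)\,|a|_N$.

## II. Problem Formulation and Sparse Identification Algorithm

Consider
$$y_{k+1}=\theta^T\varphi_k+w_{k+1},\qquad\theta\in\mathbb R^r.\tag{1}$$
Let $S$ be the support of $\theta$, and let $\mathbb R^S$ be the space of vectors supported in $S$. Put
$$V_N=\sum_{k=1}^N\varphi_k\varphi_k^T,\qquad M_N=\sum_{k=1}^N\varphi_kw_{k+1},\qquad\delta_N=\sqrt{\frac{\log\lambda_{\max}}{\lambda_{\min}}},$$
where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of $V_N$. Fix $\nu>0$.

**Algorithm.**

*Step 1.* Compute the LS estimate and the weights
$$\theta_{N+1}=V_N^{-1}\sum_{k=1}^N\varphi_ky_{k+1},\qquad W_l=\big(|\theta_{N+1}(l)|+\delta_N\big)^{-\nu}.\tag{2}$$

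*Step 2.* For $\lambda>0$, compute
$$\beta_{N+1}(\lambda)=\operatorname*{argmin}_\beta\ \sum_{k=1}^N(y_{k+1}-\beta^T\varphi_k)^2+\lambda\sum_{l=1}^rW_l|\beta(l)|.\tag{3}$$

The algorithm of [4] is the case $\nu=1$. General powers of the weights go back to [3].

We call the algorithm *consistent* with $\{\lambda_N\}$ if, a.s., $\beta_{N+1}(\lambda_N)\to\theta$ and its support equals $S$ for all large $N$. This is the set and parameter convergence of [4]. It implies that all signs are eventually correct.

We use the following assumptions.

- **A1)** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_k\mathbb E[|w_{k+1}|^\gamma\mid\mathcal F_k]<\infty$ a.s. for some $\gamma>2$.
- **A2)** $\varphi_k$ is $\mathcal F_k$-measurable.
- **A3)** $\lambda_{\min}\to\infty$ and $\delta_N^\nu\sqrt{\lambda_{\max}/\lambda_{\min}}\to0$.
- **A4)** $\delta_N^\nu\sqrt{\lambda_{\max}\log\lambda_{\max}}=o(\lambda_N)$ and $\lambda_N=o(\lambda_{\min})$.

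**Remark 1.** Under A3), the choice $\lambda_N=\sqrt{\lambda_{\min}\log\lambda_{\max}}$ satisfies A4). For $\nu=1$, A3) and A4) are weaker than their counterparts in [4].

## III. Theoretical Properties of the Algorithm

### A. Set and Parameter Convergence

**Theorem 1.** Under A1)–A4), the algorithm is consistent.

The proof uses two lemmas. The first is classical.

**Lemma 1** ([7], [9])**.** Assume A1). For any adapted vectors $f_k$, with $G_N=I+\sum_{k\le N}f_kf_k^T$,
$$\Big\|G_N^{-1/2}\sum_{k\le N}f_kw_{k+1}\Big\|^2=O\big(\log(1+\operatorname{tr}G_N)\big).$$

Write $\|x\|_V^2=x^TV_Nx$. When $\lambda_{\min}\to\infty$, Lemma 1 gives
$$|x^TM_N|\le C\|x\|_V\sqrt{\log\lambda_{\max}}\quad\text{for all }x,\qquad\|\theta_{N+1}-\theta\|=O(\delta_N).\tag{4}$$

A vector $\beta$ minimizes (3) if and only if
$$M_N-V_N(\beta-\theta)=\tfrac\lambda2\,g,\tag{5}$$
where $|g(l)|\le W_l$ for all $l$, and $g(l)=W_l\operatorname{sgn}\beta(l)$ whenever $\beta(l)\ne0$.

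Let $\pi_N$ be the projection onto $\mathbb R^S$ that is orthogonal for $\|\cdot\|_V$, and put $Z_N(x)=(x-\pi_Nx)^TM_N$. If $\beta\in\mathbb R^S$, equation (5) implies
$$Z_N(x)=\tfrac\lambda2\,(x-\pi_Nx)^Tg\qquad\text{for all }x.\tag{6}$$

The next lemma is the primal–dual witness argument of [2]; see [10] for its weighted form.

**Lemma 2.** Assume A1), A2), A4), $\lambda_{\min}\to\infty$ and $\delta_N^\nu(1+\|\pi_N\|)\to0$. Then the algorithm is consistent.

*Proof.* By (4), $W_l\to|\theta(l)|^{-\nu}$ for $l\in S$, and $W_l\ge c\delta_N^{-\nu}$ for $l\notin S$. Set $g(l)=W_l\operatorname{sgn}\theta(l)$ on $S$. Let $\beta\in\mathbb R^S$ solve the rows of (5) indexed by $S$, with $\lambda=\lambda_N$. By (4),
$$\|\beta-\theta\|=O(\delta_N+\lambda_N/\lambda_{\min})\to0,$$
so $\beta$ eventually has the signs of $\theta$.

Define the other entries of $g$ by the remaining rows of (5). For $l\notin S$, apply (6) to the $l$th unit vector and use (4):
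$$|g(l)|\le C\lambda_N^{-1}\sqrt{\lambda_{\max}\log\lambda_{\max}}+C\|\pi_N\|=o(\delta_N^{-\nu}).$$
Hence $|g(l)|\le W_l$ for large $N$, and $\beta$ is the unique minimizer. $\square$

*Proof of Theorem 1.* Since $\|\pi_Nx\|_V\le\|x\|_V$, we have $\|\pi_N\|\le\sqrt{\lambda_{\max}/\lambda_{\min}}$. Lemma 2 applies. $\square$

### B. Comparison with Earlier Conditions

The last column below refers to the case $\lambda_{\max}\asymp N$, $\lambda_{\min}\asymp N^\alpha$.

| Method | Condition | Range |
|---|---|---|
| Adaptive LASSO [3] | $V_N/N$ has a positive definite limit | $\alpha=1$ |
| (2)–(3), $\nu=1$, by [4] | $\lambda_{\max}^2\log\lambda_{\max}=o(\lambda_{\min}^3)$ | $\alpha>2/3$ |
| (2)–(3), $\nu=1$, by Theorem 1 | $\lambda_{\max}\log\lambda_{\max}=o(\lambda_{\min}^2)$ | $\alpha>1/2$ |
| Thresholded LS [6] | $\log\lambda_{\max}=o(\lambda_{\min})$ | $\alpha>0$ |

Theorem 3 shows that $o$ cannot be replaced by $O$ in the third row. The difference between the last two rows is therefore a difference between the methods.

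## IV. Application to Linear Stochastic Systems with Self-Tuning Control

### A. The Critical Exponents

For $p,q\ge1$, consider the scalar plant, initially at rest,
$$y_{k+1}=A_1(z)y_k+B(z)u_k+w_{k+1},\tag{7}$$
with $A_1=a_1+\dots+a_pz^{p-1}$ and $B=b_1+\dots+b_qz^{q-1}$. This is (1) with
$$\theta=[a_1,\dots,a_p,b_1,\dots,b_q]^T,\qquad\varphi_k=[y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-q}]^T.$$
Let $\mathbf u_l$ be the unit vector that selects the coordinate $u_{k-l}$ of $\varphi_k$.

The controller uses the recursive LS estimate, started at a fixed $\vartheta_1$ with $P_1=I$:
$$P_{k+1}=(I+V_k)^{-1},\qquad\vartheta_{k+1}=\vartheta_k+P_{k+1}\varphi_k(y_{k+1}-\vartheta_k^T\varphi_k).\tag{8}$$
Put $b_{1,k}=\mathbf u_0^T\vartheta_k$, $\varphi_k^-=\varphi_k-u_k\mathbf u_0$ and $r_k=1+\operatorname{tr}V_k$. As in [4], the input for a bounded deterministic reference $\{y_k^*\}$ is
$$u_k=\frac{y_{k+1}^*-\vartheta_k^T\varphi_k^-}{b_{1,k}}+v_k,\qquad v_k=r_{k-1}^{-\varepsilon/2}w_k'.\tag{9}$$
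We allow any $0<\varepsilon<1$ and assume the following.

- **C1)** A1) holds, and $N^{-1}|w|_N^2\to\sigma^2>0$.
- **C2)** $B(z)\ne0$ for $|z|\le1$.
- **C3)** The $w_k'$ are i.i.d. and bounded, with mean zero and variance one. Each $w_k'$ is $\mathcal F_k$-measurable and independent of $\mathcal G_k=\mathcal F_{k-1}\vee\sigma(w_k)$.
- **C4)** $b_{1,k}\ne0$ a.s. for every $k$.

The lower bounds use a special case of C1).

- **G)** Each $w_{k+1}$ is $N(0,\sigma^2)$ and independent of $\mathcal F_k$.

Under G), C4) holds whenever $b_{1,1}\ne0$. Indeed, given $\mathcal F_k$, the variable $b_{1,k+1}$ either equals $b_{1,k}$ or has a continuous law.

**Definition 1.** The polynomial $B$ has a *gap* if $b_{j+1}=0$ for some $0<j<\deg B$. The plant is *gapped* if $A_1=0$ and $B$ has a gap. It is *regular* in either of two cases:

- (a) $A_1\ne0$, and $A_1$ and $B$ are coprime;
- (b) $A_1=0$, and $B$ has no gap.

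For each zero pattern with $b_1\ne0$, Lebesgue almost every plant is gapped or regular. Indeed, if $A_1\ne0$ and the other coefficients are fixed, only finitely many values of $b_1$ produce a common root.

Define
$$\varepsilon_1=\frac{\nu}{1+\nu},\qquad\varepsilon_2=\frac{1+\nu}{2+\nu}.$$
For the algorithm of [4], $\varepsilon_1=1/2$ and $\varepsilon_2=2/3$.

**Theorem 2.** Assume C1)–C4) and take $\lambda_N=N^{1/(2+\nu)}$. For every bounded deterministic reference, the algorithm is consistent if $\varepsilon<\varepsilon_1$. For regular plants it is consistent if $\varepsilon<\varepsilon_2$.

**Theorem 3.** Assume G) and C2)–C4), and let the plant be gapped. There is a bounded deterministic reference with the following property for every $\varepsilon\in[\varepsilon_1,1)$. Almost surely, for infinitely many $N$, no $\lambda>0$ gives $\operatorname{supp}\beta_{N+1}(\lambda)=S$.

If also $b_q\ne0$, this example has $\lambda_{\min}\to\infty$ and $\delta_N^\nu\sqrt{\lambda_{\max}/\lambda_{\min}}=O(1)$.

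**Theorem 4.** Assume G) and C2)–C4). Let the plant be regular with at least one zero coefficient, and let $y^*\equiv0$ and $\varepsilon\in[\varepsilon_2,1)$. Almost surely, for infinitely many $N$, no $\lambda>0$ gives $\operatorname{sgn}\beta_{N+1}(\lambda)=\operatorname{sgn}\theta$.

Thus, for $0<\varepsilon<1$, consistency can be guaranteed for all admissible noises and references exactly when $\varepsilon<\varepsilon_1$ for a gapped plant, and exactly when $\varepsilon<\varepsilon_2$ for a regular plant with a zero coefficient. Choosing $\lambda_N$ with knowledge of the data and of $\theta$ does not enlarge these ranges.

### B. Growth of the Information Matrix

Put $\chi_k=\theta^T\varphi_k$ and $y_k^+=y_{k+1}^*$ for $k\ge1$. The error due to learning is
$$\zeta=\chi-y^+-b_1v.$$
Associate with $x\in\mathbb R^{p+q}$ polynomials $x_a,x_b$ in the same way that $A_1,B$ are associated with $\theta$. From $y=z\chi+w$ and $Bu=(1-zA_1)\chi-A_1w$ we obtain
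$$\varphi=\psi+H\chi,\qquad\psi=Fw,\tag{10}$$
where the stable vector filters $F,H$ are defined by
$$x^TF=x_a-x_bA_1/B,\qquad x^TH=zx_a+x_b(1-zA_1)/B.$$

Let $\mathcal N=\{x:x_aB=x_bA_1\}$, and let $\Pi$ be the Euclidean projection onto $\mathcal N^\perp$. Then $\theta\in\mathcal N$ and $\psi_k\in\mathcal N^\perp$. For $x\in\mathcal N$ we have $x^TH=x_b/B$.

**Proposition 1.** Under C1)–C4), for all large $N$,
$$r_N\asymp N,\qquad|\zeta|_N^2\le N^{o(1)},\qquad V_N\succeq c\,(N\Pi+N^{1-\varepsilon}I).\tag{11}$$
Moreover, $|v|_N^2\asymp N^{1-\varepsilon}$, and for stable filters $f,\tilde f$,
$$|\langle fw,\tilde f\chi\rangle|\le N^{1/2+o(1)}.\tag{12}$$

**Remark 2.** The excess tracking cost is $\sum_{k\le N}(y_{k+1}-y_{k+1}^*-w_{k+1})^2=|b_1v+\zeta|_N^2\asymp N^{1-\varepsilon}$. Also, $\delta_N$ decays polynomially. By (4), thresholding $\theta_{N+1}$ at $\sqrt{\delta_N}$, as in [6], is consistent for every $\varepsilon<1$.

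The stability part of the proof follows the method of [8], [9]. The regulator with unknown input gain has also been studied recently in [11]. We give a full proof because the bound used in [4] covers only small $\varepsilon$ and has an order-dependent exponent.

Write $\tilde\vartheta_k=\theta-\vartheta_k$ and $\alpha_k=(\tilde\vartheta_k^T\varphi_k)^2/(1+\varphi_k^TP_k\varphi_k)$.

**Lemma 3** ([8], [9])**.** Under A1) and A2),
$$\tilde\vartheta_{n+1}^TP_{n+1}^{-1}\tilde\vartheta_{n+1}+\sum_{k\le n}\alpha_k=O\big(\log(1+r_n)\big).$$

Fix $\tau\in(2/\gamma,1)$. The conditional Borel–Cantelli lemma gives $w_k^2=O(k^\tau)$.

**Lemma 4.** Assume C1) and C3). Let $v_k'=\sigma_kw_k'$, where $\sigma_k$ is $\mathcal G_k$-measurable and $O(k^{-\varepsilon/2})$. For stable filters $f,\tilde f$, put $\varrho_m=\sum_lf_l\tilde f_{l+m}$. Then
$$\langle fw,\tilde fw\rangle=\varrho_0\sigma^2N+o(N),\qquad\langle fv',\tilde fv'\rangle=\varrho_0|v'|_N^2+o(N^{1-\varepsilon}),$$
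$$\langle fw,\tilde fv'\rangle=o(\sqrt N),\qquad|\langle fw,\tilde fy^+\rangle|\le N^{1/2+o(1)},\qquad\langle fv',\tilde fy^+\rangle=o(N^{1-\varepsilon}).$$

*Proof.* The filter coefficients decay exponentially. Hence, for any sequences $a,b$,
$$\langle fa,\tilde fb\rangle=\sum_{i,j\le N}\varrho_{i-j}a_ib_j+O\Big(\max_{i\le N}|a_i|\max_{j\le N}|b_j|\Big).$$
The remainder is negligible in all five cases.

When $a=b$, the diagonal gives the stated main term. When $b=y^+$, extend the sum over $j$ to infinity, at the cost of a remainder of the same order. In every case, group the remaining terms by their latest random factor, in the order $w_1,w_1',w_2,w_2',\dots$.

This yields at most two martingale transforms of $w$ or $w'$. The sum of their squared coefficients is $O(N)$. If $v'$ occurs, it is $O(N^{1-\varepsilon})$, because $\sum_{k\le N}k^{-\varepsilon}w_k^2=O(N^{1-\varepsilon})$. The scalar case of Lemma 1 finishes the proof. $\square$

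*Proof of Proposition 1.* Put
$$P_k^b=\mathbf u_0^TP_k\mathbf u_0,\qquad d_k=\operatorname{tr}(P_k-P_{k+1}),\qquad\kappa_k=\psi_k^TP_k\psi_k.$$
Then $\sum d_k<\infty$ and $\kappa_k\le\|\psi_k\|^2=O(k^\tau)$. Since $w_k=y_k-\theta^T\varphi_{k-1}$, C1) gives $r_n\ge cn$.

*Step 1: a growth estimate.* By (9),
$$\chi_k=y_k^++b_{1,k}v_k+\tilde\vartheta_k^T\varphi_k.\tag{13}$$
The first two terms are bounded, because $\|\vartheta_k\|^2=O(\log(1+r_{k-1}))$.

We have $H(0)=\mathbf u_0/b_1$. Hence, for some $\rho\in(0,1)$,
$$\|(H\chi)_k-\chi_k\mathbf u_0/b_1\|^2\le C\ell_k,\qquad\text{where }\ell_1=0,\quad\ell_{k+1}=\rho\ell_k+\chi_k^2.$$
Now $\varphi_k^TP_{k+1}\varphi_k\le1$, and $P_k-P_{k+1}$ is dominated by both $P_k$ and $d_kI$. So (10) gives
$$(\tilde\vartheta_k^T\varphi_k)^2\le C\alpha_k\big(1+\kappa_k+d_k\ell_k+\min\{d_k,P_k^b\}\chi_k^2\big).\tag{14}$$

We claim that, along any unbounded set of $n$ and for any $Q_n\ge1+\max_{k\le n}\kappa_k$,
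$$\chi_k^2\le C(Q_n+\ell_k)\log r_n\ \text{ for all }k\le n\quad\Longrightarrow\quad\sum_{k\le n}(\tilde\vartheta_k^T\varphi_k)^2\le r_n^{o(1)}Q_n.\tag{15}$$
Choose a sufficiently small $c'>0$. If $\alpha_kd_k\le c'$, then (13) and (14) give
$$\ell_{k+1}\le\tfrac{1+\rho}2\ell_k+CQ_n\log r_n.$$
Only $O(\sqrt{\log r_n})$ indices $k\le n$ have $\alpha_kd_k>c'$, since $\sum_{k\le n}\sqrt{\alpha_kd_k}=O(\sqrt{\log r_n})$.

For large $C'$, the quantity $\max\{\ell_k,C'Q_n\log r_n\}$ can therefore increase only at those indices. By the hypothesis of (15), each increase is by a factor of at most $C\log r_n$. Thus $\max_{k\le n+1}\ell_k\le r_n^{o(1)}Q_n$. Since $\chi_k^2\le\ell_{k+1}$, summing (14) proves (15).

*Step 2: stability.* Suppose that, along an unbounded set of $n$,
$$u_k^2\le C(1+\|\varphi_k^-\|^2)\log r_n\qquad\text{for all }k\le n.\tag{16}$$
Since $\|\varphi_k^-\|^2\le C(n^\tau+\ell_k)$, (15) applies with $Q_n=Cn^\tau$. By (10) and (13), $r_n\le Cn+r_n^{o(1)}n^\tau$. Hence $r_n=O(n)$ along that set.

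Next, $\varphi_k^0=\varphi_k-v_k\mathbf u_0$ is $\mathcal G_k$-measurable. Completing the square and applying Lemma 1 to the martingale differences $v_k$ gives, for large $n$,
$$\frac1{P_{n+1}^b}=\min_{\mathbf u_0^Tx=1}\Big\{\|x\|^2+\sum_{k\le n}(x^T\varphi_k^0+v_k)^2\Big\}\ge|v|_n^2-C\log r_n\ge\frac n{2r_n^\varepsilon}-C\log r_n.\tag{17}$$

Suppose $|b_{1,n+1}-b_1|\ge|b_1|/2$ for infinitely many $n$. At those times Lemma 3 gives $1/P_{n+1}^b\le C\log r_n$. For $k\le n$, the bounds $\varphi_k^TP_{n+1}\varphi_k\le1$ and $P_{n+1}\preceq I$ imply
$$|u_k|\sqrt{P_{n+1}^b}\le1+\|\varphi_k^-\|.$$
So (16) holds, and $r_n=O(n)$ at those times. This contradicts (17).

By C4), it follows that $\inf_k|b_{1,k}|>0$. Now (9) gives (16) for all large $n$. Therefore $r_n\asymp n$, $|v|_n^2\asymp n^{1-\varepsilon}$ and $P_n^b=O(n^{\varepsilon-1})$.

*Step 3: the loop without learning error.* Let $V_N^\circ$ be the Gram matrix of $\psi+H(y^++b_1v)$. Expand $x^TV_N^\circ x$, drop the term $|x^THy^+|_N^2$, and use $x^T\psi=(\Pi x)^T\psi$. Lemma 4 gives, uniformly over unit vectors $x$,
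$$x^TV_N^\circ x\ge cN\|\Pi x\|^2+cN^{1-\varepsilon}\sum_l(x^TH_l)^2-\|\Pi x\|N^{1/2+o(1)}-o(N^{1-\varepsilon}).$$
The third term is at most half the first plus $N^{o(1)}$. Also, $x^TH\ne0$ for every nonzero $x\in\mathcal N$. Hence
$$V_N^\circ\succeq c\,(N\Pi+N^{1-\varepsilon}I).\tag{18}$$

*Step 4: the learning error.* Put $R_n=1+|\zeta|_n^2$, which is $O(n)$. By (10),
$$V_n^\circ\preceq2V_n+CR_nI\preceq CR_nP_{n+1}^{-1}.\tag{19}$$
Together with (18) and $\psi_k\in\mathcal N^\perp$, this gives $\kappa_k\le Ck^{\tau-1}R_k$.

Since $\alpha_kP_k^b\to0$, (13) and (14) verify the hypothesis of (15) with $Q_n=1+\max_{k\le n}\kappa_k$. Furthermore,
$$\zeta_k=\tilde\vartheta_k^T\varphi_k+(b_{1,k}-b_1)v_k,\qquad(b_{1,k}-b_1)^2v_k^2=O(k^{-1}\log k).$$
Consequently $R_n\le n^{o(1)}(1+\max_{k\le n}k^{\tau-1}R_k)$.

The finite number $s=\limsup\log R_n/\log n$ thus satisfies $s\le\max\{0,s+\tau-1\}$, so $s=0$. Now (18) and (19) give (11). Finally, (12) follows from Lemma 4 and the Cauchy–Schwarz inequality for the part containing $\zeta$. $\square$

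### C. Consistency below the Critical Exponents

The next lemma explains the role of gaps. Regression on consecutive lags has bounded coefficients, however collinear the lags are.

**Lemma 5.** Fix a stable filter $f$ and $m\ge0$. Let $\xi$ be any sequence for which $\xi,z\xi,\dots,z^m\xi$ are linearly independent on $1\le k\le N$. Then the LS coefficients of $f\xi$ on these sequences are bounded by a constant depending only on $f$ and $m$.

*Proof.* Let $\mu_0$ be the least eigenvalue of their Gram matrix. Let $G$ be the polynomial whose coefficients form a corresponding unit eigenvector, so that $|G\xi|_N^2=\mu_0$.

Fix $1<\rho_1<\rho_2$ below the radius of convergence of $f$. The quantity $\max_{\rho\in[\rho_1,\rho_2]}\min_{|s|=\rho}|G(s)|$ is positive and continuous on the unit sphere of coefficients. So $|G|\ge c$ on one such circle, with $c$ depending only on $f$ and $m$.

Cauchy's formula on that circle gives the Weierstrass division $f=QG+R$, where
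$$Q(z)=\frac1{2\pi i}\oint\frac{f(s)}{G(s)}\frac{ds}{s-z},\qquad R(z)=\frac1{2\pi i}\oint\frac{f(s)}{G(s)}\frac{G(s)-G(z)}{s-z}\,ds.$$
Here $R$ is a real polynomial of degree less than $m$ with bounded coefficients, and $|Q_l|\le C\rho_1^{-l}$. Hence $|f\xi-R\xi|_N\le C\sqrt{\mu_0}$. The LS coefficients of this remainder have norm at most $C$. $\square$

*Proof of Theorem 2.* By (11), $\lambda_{\max}\asymp N$ and $\delta_N\le N^{-(1-\varepsilon)/2+o(1)}$. If $\varepsilon<\varepsilon_2$, then
$$\frac12-\frac{\nu(1-\varepsilon)}2<\frac1{2+\nu}<1-\varepsilon,\tag{20}$$
so A4) holds. If $\varepsilon<\varepsilon_1$, then also $\varepsilon<\nu(1-\varepsilon)$. This gives A3), and Theorem 1 applies.

Now let the plant be regular, and put $\mathcal N_S=\mathcal N\cap\mathbb R^S$. This space has a fixed basis whose signals $x^T\varphi$ are $\xi,z\xi,\dots,z^m\xi$:

- In case (a), $x\in\mathcal N_S$ forces $B\mid x_b$ and $\deg x_b\le\deg B$. So $\mathcal N_S=\mathbb R\theta$, and we take $m=0$, $\xi=\chi$.
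- In case (b), $\mathcal N_S=\mathbb R^S$, and we take $m=\deg B$, $\xi=u=B^{-1}\chi$.

For a unit vector $x$, write $\pi_Nx=x'+x''$, with $x'\in\mathcal N_S$ and $x''$ in its Euclidean complement in $\mathbb R^S$. By (11),
$$cN\|\Pi x''\|^2\le\|\pi_Nx\|_V^2\le CN.$$
Since $\Pi$ is injective on that complement, $x''=O(1)$.

The vector $x'$ is obtained by regressing $(x-x'')^T(\psi+H\chi)$ on $\xi,\dots,z^m\xi$. The part $H\chi$ contributes $O(1)$, by Lemma 5 applied to each coordinate. The part $\psi$ contributes at most $N^{1/2+o(1)}/N^{1-\varepsilon}$, by (11) and (12). Thus
$$\|\pi_N\|\le C+N^{\varepsilon-1/2+o(1)}.$$
By (20), $\delta_N^\nu(1+\|\pi_N\|)\to0$, and Lemma 2 applies. $\square$

### D. Counterexample for Gapped Plants

Put $\Lambda_N=\sqrt{2N\log\log N}$. Both lower bounds use the following known facts.

**Lemma 6.** Assume G).

(i) If $f_k$ is scalar and adapted, and $|f|_N\to\infty$, then
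$$\Big|\sum_{k\le N}f_kw_{k+1}\Big|\le(\sigma+o(1))\,|f|_N\sqrt{2\log\log|f|_N^2}.$$

(ii) For a stable vector filter $F$, put $U_N=\sum_{k\le N}(Fw)_kw_{k+1}$ and $\Gamma=\sigma^2\sum_lF_lF_l^T$. Almost surely, $U_N=O(\Lambda_N)$, and every function
$$t\mapsto\sigma\Gamma^{1/2}\int_0^t\phi(s)\,ds,\qquad\int_0^1\|\phi\|^2\le1,$$
is a uniform limit on $[0,1]$ of $U_{\lfloor Nt\rfloor}/\Lambda_N$ along a subsequence.

Part (i) is the Brownian law of the iterated logarithm after a time change. Part (ii) combines Strassen's theorem [12] with the almost sure invariance principle for stationary ergodic square integrable martingale differences [13, Corollary 2.6]. Starting the filter at rest changes $U_N$ by $O(1)$.

*Proof of Theorem 3.* Let $L=\deg B$, and choose $0<j<L$ with $b_{j+1}=0$. We use a small parameter $h>0$. Numbered constants are deterministic and independent of $h$ and $\varepsilon$.

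*Step 1: the reference.* For $k\ge1$ and $0\le m<L$, define
$$\eta_k=h\Big(\frac{\log k}k\Big)^{\varepsilon_1/2},\qquad t_k=\frac2L\sum_{n\le k}\eta_n,\qquad\omega_m=\frac{(2m+1)\pi}L,$$
$$X_{m,k}=\exp\big(i[\omega_mk+t_k\sin(j\omega_m)]\big),\qquad\bar u_k=\frac1{\sqrt L}\sum_{m=0}^{L-1}X_{m,k}.$$
The indices $m$ and $L-1-m$ give conjugate terms, so $\bar u$ is real and bounded. Take $y^+=B\bar u$.

Since $e^{-iL\omega_m}=-1$, we have
$$X_{m,k}+X_{m,k-L}=2i\eta_k\sin(j\omega_m)X_{m,k}+o(\eta_k),\qquad2i\sin(j\omega_m)=-e^{-ij\omega_m}-e^{-i(L-j)\omega_m}.$$
Also $X_{m,k-l}=e^{-il\omega_m}X_{m,k}+o(1)$ for fixed $l$. Therefore
$$\bar u_k+\bar u_{k-L}=-\eta_k(\bar u_{k-j}+\bar u_{k-L+j})+o(\eta_k).\tag{21}$$

For $m\ne m'$, the ratio of consecutive terms of $X_{m,k}\overline{X_{m',k}}$ has a limit different from one. Its averages therefore tend to zero. It follows that the sequences $z^l\bar u/\sqrt N$, $0\le l<L$, are asymptotically orthonormal.

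*Step 2: the Gram matrix.* Put $E_N=\sum_{k\le N}\eta_k^2$ and $K_N=\sqrt{N/E_N}$. Then
$$E_N\sim\frac{N\eta_N^2}{1-\varepsilon_1},\qquad\frac{\sum_{k\le N}\eta_k}{\sqrt{NE_N}}\to c_0:=\frac{\sqrt{1-\varepsilon_1}}{1-\varepsilon_1/2}\in(0,1).$$
The actual input is $u=\bar u+B^{-1}(b_1v+\zeta)$. Since $\varepsilon\ge\varepsilon_1$, Proposition 1 gives $|u-\bar u|_N^2=O(N^{1-\varepsilon})=o(E_N)$.

Let $s=(1+z^L)u$, and let $\mathbf p=(\mathbf p_0,\dots,\mathbf p_{L-1})^T$ be the coefficient vector of $z^j+z^{L-j}$. By (21) and summation by parts, the Gram matrix of $u/\sqrt N,\dots,z^{L-1}u/\sqrt N,\ s/\sqrt{E_N}$ converges to
$$\begin{bmatrix}I&-c_0\mathbf p\\-c_0\mathbf p^T&\|\mathbf p\|^2\end{bmatrix}\succ0.\tag{22}$$
This limit does not depend on $h$.

Let $T=\{l<L:b_{l+1}\ne0\}$. The active regressors span the same space as $s$ and $z^lu$, $l\in T$. Regress $z^ju/\sqrt N$ on their normalized versions. By (22), all coefficients converge, and that of $s/\sqrt{E_N}$ tends to $-c_1$, where
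$$c_1=\frac{c_0\mathbf p_j}{\|\mathbf p\|^2-c_0^2\sum_{l\in T}\mathbf p_l^2}>0.$$
Consequently
$$\pi_N\mathbf u_j=-(c_1+o(1))K_N(\mathbf u_0+\mathbf u_L)+O(1).\tag{23}$$
Applying Lemma 6(i) separately to $s$ and to each $z^lu$ gives, for large $N$,
$$|Z_N(\mathbf u_j)|\le C_1\Lambda_N.\tag{24}$$

Moreover, $\lambda_{\min}\le|s|_N^2/2\le3E_N$ and $\log\lambda_{\max}\sim\log N$. Since $\nu(1-\varepsilon_1)=\varepsilon_1$, every weight satisfies
$$W_l\le\delta_N^{-\nu}\le C_2h^{1+\nu}K_N.\tag{25}$$

*Step 3: a second zero coefficient.* For one special range of $\lambda$, noise could cancel the large term in (23). To exclude this we use the coefficient $a_1=0$. Define the fixed vector $x_w$ by
$$x_w^T\varphi_k=y_k-\sum_{l=1}^Lb_lu_{k-l}+b_{L+1}u_{k-1}=w_k+b_{L+1}s_{k-1}.$$
By (22), $\|x\|_V^2\ge cE_N\|x\|^2$ on $\mathbb R^S$. Since $u=B^{-1}\chi$, (12) yields
$$\|\pi_Nx_w\|_V\le C\sqrt{E_N}+N^{1/2+o(1)}/\sqrt{E_N}=O(N^{1/2-c}).$$
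By (4) and Lemma 1, it follows that
$$\|\pi_Nx_w\|=o(K_N),\qquad Z_N(x_w)=\sum_{k\le N}w_kw_{k+1}+o(\sqrt N).$$
Lemma 6(ii) now gives
$$\limsup_N|Z_N(x_w)|/\Lambda_N\ge\sigma^2.\tag{26}$$

*Step 4: contradiction.* Suppose that for every large $N$ some $\lambda>0$ gives support $S$. Then $|g(l)|\to|\theta(l)|^{-\nu}$ on $S$. By C2), $|b_1|>|b_{L+1}|$. Whatever the estimated signs are,
$$|(\mathbf u_0+\mathbf u_L)^Tg|\ge\Delta-o(1),\qquad\Delta=|b_{L+1}|^{-\nu}-|b_1|^{-\nu}>0.$$
Apply (6) to $\mathbf u_j$ and to $x_w$, using (23)–(25):
$$C_1\Lambda_N\ge\tfrac\lambda2K_N\big(c_1\Delta-C_2h^{1+\nu}-o(1)\big),$$
$$|Z_N(x_w)|\le\tfrac\lambda2K_N\big(C_2h^{1+\nu}\|x_w\|_1+o(1)\big).$$
For small $h$, eliminating $\lambda$ gives $\limsup|Z_N(x_w)|/\Lambda_N\le C_3h^{1+\nu}$. Fixing $h$ with $C_3h^{1+\nu}<\sigma^2$ contradicts (26).

Finally, let $b_q\ne0$, so that $q=L+1$. By (11), $N\|x_a\|^2\le C\|x\|_V^2$ for every $x$. Hence $|x_ay|_N\le C\|x\|_V$, and (22) gives
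$$cE_N\|x_b\|^2\le|x_bu|_N^2\le C\|x\|_V^2.$$
Thus $\lambda_{\min}\asymp E_N$, and both $\delta_N^{-\nu}$ and $\sqrt{\lambda_{\max}/\lambda_{\min}}$ have order $K_N$. $\square$

### E. Lower Bound for Regular Plants

Here the learning error is correlated with the regressors and could offset the noise in (5). We select times just after a short burst of the noise martingale, when its cumulative effect through the controller is still small.

*Proof of Theorem 4.* Put $D=N^{1-\varepsilon}$ and note that $\varepsilon>1/2$. Proposition 1 gives $|\chi|_N^2=O(D)$. Take $U_N$ and $\Gamma$ from Lemma 6(ii), with the filter $F$ of (10). Lemmas 1 and 4 give
$$V_N/N\to\Gamma,\qquad\ker\Gamma=\mathcal N,\qquad M_N=U_N+o(\sqrt N).$$

*Step 1: a test direction.* We first check that $\mathbb R^S+\mathcal N$ is a proper subspace. In case (b), it lies in $\{x_a=0\}$. In case (a), $\mathcal N$ consists of the multiples of $(A_1,B)$ by polynomials of degree at most
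$$m=\min\{p-1-\deg A_1,\ q-1-\deg B\}.$$
So $\dim(\mathbb R^S+\mathcal N)\le|S|+m$, while $\theta$ has at least $\max\{1,2m\}>m$ zeros.

The orthogonal complement of this subspace lies in the range of $\Gamma$. We can therefore fix $x_0$ with
$$\Gamma x_0\perp\mathbb R^S,\qquad x_0^T\Gamma x_0=1.$$

*Step 2: the effect of learning.* For $x\in\mathcal N$ and $f=x_b/B$, (10) gives
$$V_Nx=\langle\psi,f\chi\rangle+O(D).\tag{27}$$
Thus $\|V_N(I-\Pi)\|\le N^{1/2+o(1)}$ by (12).

Lemma 3 and (11) give $\|\tilde\vartheta_k\|=O(k^{-c})$. From $(I+V_k)\tilde\vartheta_{k+1}=\tilde\vartheta_1-M_k$ we then obtain $V_k\Pi\tilde\vartheta_{k+1}=-U_k+o(\sqrt k)$. By (11),
$$\|\Pi\tilde\vartheta_{k+1}\|\le C(\|U_k\|+\sqrt k)/k.\tag{28}$$

To refine (27), use (10) and (13) to write
$$\chi_k=b_{1,k}v_k+b_1\tilde\vartheta_k^T(Hv)_k+\tilde\vartheta_k^T(H\zeta)_k+\tilde\vartheta_k^T\psi_k.$$
The first term contributes $o(\sqrt N)$ to (27), by Lemma 4.

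In the second term, replace $\tilde\vartheta_k^T(Hv)_k$ by $\sum_lH_l^T\tilde\vartheta_{k-l}v_{k-l}$. Lemma 4 applies to each coordinate of $\tilde\vartheta_kv_k$, so the new term contributes $o(\sqrt N)$. To bound the replacement error, note from (8) that
$$\|\vartheta_{k+1}-\vartheta_k\|^2\le2d_k(\alpha_k+w_{k+1}^2).$$
Under G), the sum of these quantities up to $N$ is $O(\log N)$. By telescoping, Cauchy–Schwarz and $\sum_ll\|H_l\|<\infty$, the absolute replacement errors sum to $O(\sqrt{D\log N})$. Since $\max_{k\le N}\|\psi_k\|=O(\sqrt{\log N})$, they also contribute $o(\sqrt N)$.

For the last two terms we use the following bound, valid for any sequence $a$:
$$\|\langle\psi,fa\rangle\|^2\le\Big(\sum_{k\le N}\frac{\|\psi_k\|^2}{\sqrt k}\Big)\Big(\sum_{k\le N}\sqrt k\,(fa)_k^2\Big)\le C\sqrt N\sum_{k\le N}\sqrt k\,a_k^2.$$
For the third term this is $o(N)$, because $\|\tilde\vartheta_k\|=O(k^{-c})$ and $|\zeta|_N^2\le N^{o(1)}$. For the fourth, use $\psi_k\in\mathcal N^\perp$ and (28). Altogether,
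$$\|V_N(I-\Pi)\|^2\le CN+C\sqrt N\sum_{k\le N}k^{-3/2}\|U_{k-1}\|^2\|\psi_k\|^2.\tag{29}$$

*Step 3: a late burst.* Fix a sample path and $h\in(0,1/2)$. Constants below do not depend on $h$. By Lemma 6(ii), there is a subsequence along which, uniformly in $t$,
$$U_{\lfloor Nt\rfloor}/\Lambda_N\to\sigma h^{-1/2}(t-1+h)_+\,\Gamma x_0.$$

Split the sum in (29) at $tN$ and $(1-h)N$, where $t>0$ is small. Use $U_k=O(\Lambda_k)$ and $\sum_{k\le n}\|\psi_k\|^2\sim n\operatorname{tr}\Gamma$. The three parts contribute at most $C\sqrt t\,\Lambda_N^2$, $o(\Lambda_N^2)$ and $(Ch^2+o(1))\Lambda_N^2$. Letting $t\downarrow0$, we obtain along the subsequence
$$\|V_N(I-\Pi)\|\le(Ch+o(1))\Lambda_N,\qquad x_0^TM_N=(\sigma\sqrt h+o(1))\Lambda_N.\tag{30}$$

*Step 4: contradiction.* Suppose that for every large $N$ some $\lambda$ gives a minimizer $\beta$ with the signs of $\theta$. Put $\mu=\beta-\theta\in\mathbb R^S$.

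Multiply (5) by $\beta^T$. Since $\beta^Tg\ge0$ and $\|\theta\|_V=|\chi|_N$, (4) gives $\|\beta\|_V=O(\sqrt D)$. Hence $\|\mu\|_V=O(\sqrt D)$, and $\|\mu\|=O(1)$ by (11).

Next multiply (5) by $\theta^T$. The left side is $O(D)$, while $\theta^Tg\to\sum_{l\in S}|\theta(l)|^{1-\nu}>0$. Thus $\lambda=O(D)$.

Since $\lambda_{\min}\le\|\theta\|_V^2/\|\theta\|^2=O(D)$ and $\varepsilon\ge\varepsilon_2$,
$$\lambda\|g\|\le CD\,\delta_N^{-\nu}\le CD^{1+\nu/2}(\log N)^{-\nu/2}=o(\sqrt N).$$
So (5) becomes
$$M_N=V_N\Pi\mu+V_N(I-\Pi)\mu+o(\sqrt N).\tag{31}$$

Along the subsequence, (11), (30) and (31) give $N\|\Pi\mu\|=O(\Lambda_N)$. Because $\Gamma\Pi=\Gamma$ and $\Gamma x_0\perp\mu$,
$$x_0^TV_N\Pi\mu=Nx_0^T\Gamma\mu+o(\Lambda_N)=o(\Lambda_N).$$
Multiplying (31) by $x_0^T$ and using (30) yields $\sigma\sqrt h\le Ch$. This is false for small $h$. $\square$

**Remark 3.** The proofs of Theorems 3 and 4 use only two properties of the weights: $0\le W_l\le\delta_N^{-\nu}$ for all $l$, and $W_l\to|\theta(l)|^{-\nu}$ on $S$. Both theorems therefore remain true if $\theta_{N+1}$ in (2) is replaced by any strongly consistent estimate, or by $\theta$ itself.

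## V. Examples

We take $\nu=1$, which is the algorithm of [4].

*Example I.* Let $p=1$, $q=3$ and
$$y_{k+1}=2u_k+b_2u_{k-1}+u_{k-2}+w_{k+1},\qquad|b_2|<3.$$
The result of [4] covers $\varepsilon<1/16$. The exact range is $\varepsilon<2/3$ if $b_2\ne0$, and $\varepsilon<1/2$ if $b_2=0$. In the latter case the reference in Theorem 3 is $y_{k+1}^*=2\bar u_k+\bar u_{k-2}$, built from the single chirp
$$\bar u_k=\sqrt2\cos\Big(\frac{\pi k}2+h\sum_{n\le k}\Big(\frac{\log n}n\Big)^{1/4}\Big).$$
For $1/2\le\varepsilon<1$, this loop is stable and tracks optimally on average, with $\lambda_{\max}\asymp N$ and $\lambda_{\min}\asymp\sqrt{N\log N}$. Yet under Gaussian noise and for small $h$, the true support is absent from the whole regularization path infinitely often.

*Example II.* Let $p=10$, $q=1$ and $y_{k+1}=0.5y_{k-9}+u_k+w_{k+1}$. The result of [4] requires $\varepsilon<1/80$, so the excess tracking cost grows faster than $N^{79/80}$. Theorem 2 gives consistency with excess cost of order $N^{1/3+\eta}$ for any small $\eta>0$. Theorem 4 shows that the endpoint $N^{1/3}$ cannot be reached with the dither (9) when the noise is Gaussian and $y^*\equiv0$.

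## VI. Concluding Remarks

We have found a sharp eigenvalue condition for the weighted $L_1$ algorithm of [4] and its critical dither exponents for gapped and regular plants. The exponents do not depend on the model order, but they do depend on the location of the zeros. Raising the power of the weights moves both exponents toward one without reaching it.

Two cases remain open. When $A_1\ne0$ shares a factor with $B$, Theorem 2 gives consistency for $\varepsilon<\varepsilon_1$, but the exact exponent is not determined. The lower bounds also do not cover weights that are allowed to exceed $\delta_N^{-\nu}$, such as the unshifted weights of [3].
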